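\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rad}{\mathrm{Rad}^t(\mathcal{H}_{\mathrm{lin}})}

\title{Short Proofs of the Guarantees for Learned Linear Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large optimization problem with predicted parameters can be replaced by a
small surrogate through a linear change of variables. Wang, Wilder, Perrault
and Tambe bounded the Rademacher complexity of linear predictors trained
through such a surrogate in terms of the reduced dimension. Their proof rests
on the theory of Natarajan dimension and on a covering of the feasible region.
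We give a short, self-contained proof that uses neither. The decisions of any
predictor on a sample are reproduced by the least-norm solution of a few
equations drawn from a fixed finite list, so it is enough to count the choices
of equations. The argument makes the remainder term explicit and, under a mild
condition, removes it. We also give a one-paragraph proof of their other
theorem, on quasiconvexity in each column of the reparameterization.
\end{abstract}

\section{Introduction}
Decisions often have to be made before their costs are known. In the
\emph{predict-then-optimize} approach~\cite{eg}, a model estimates the costs
from features, a solver turns the estimate into a decision, and the model is
judged by the true cost of that decision. Training against this criterion
calls the solver many times. To make the calls cheaper, Wang et
al.~\cite{wang} substitute $x=Py$ for the $n$ decision variables, where $y$
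has only $m$ coordinates, and they learn $P$ along with the model.

Two theorems support their method. The more substantial one bounds the
Rademacher complexity of linear models with $p$ features in terms of $m$
instead of $n$. Its proof is a reduction to a bound of El Balghiti et
al.~\cite{balghiti}, and in full it has five steps: (i) a bound on the
Natarajan dimension of linear multiclass predictors~\cite{ds}; (ii)
Natarajan's lemma~\cite{natarajan}, which turns that dimension into a count of
decision patterns; (iii) Massart's inequality for finite
classes~\cite{massart}; (iv) rounding of decisions to a net; and (v) an
estimate of the diameter of the reparameterized region. The other theorem says
that the optimal value is quasiconvex in each column of $P$.

This paper has three contributions. First, we prove the Rademacher bound from
scratch. One least-norm argument replaces steps (i) and (ii), step (iii) is a
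short calculation that we include, and steps (iv) and (v) disappear. Second,
we prove the quasiconvexity theorem by recognizing its sublevel sets as convex
cones. Finally, we make explicit three conventions that the statements
in~\cite{wang} leave open, and we show that none of them can be dropped.

\paragraph{Related work}
The closest argument is the polyhedral bound of El Balghiti et
al.~\cite{balghiti}, which consists of steps (i)--(iii). Up to constants, our
Equation~\ref{eq:vertices} is that bound in dimension $m$; what we offer is a
more direct proof. Hu et al.~\cite{hu} remove a factor $\sqrt{\log t}$ from
it, where $t$ is the sample size, and Ye et al.~\cite{ye} prove a version for
decision-sufficient subspaces. Both works also pass through the Natarajan
dimension.

Our tools are classical. That a least-norm separator is determined by a few
tight constraints is the support vector principle~\cite{vapnik}, an instance
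of sample compression~\cite{lw}. Daniely and Shalev-Shwartz~\cite{ds} use a
closely related idea to compress linear multiclass predictors. Counting sign
patterns is also standard~\cite{cover}, notably in data-driven algorithm
design~\cite{balcan} and in learning projections of linear
programs~\cite{sakaue}. Our quasiconvexity proof is a coordinate-free form of
the rescaling computed in~\cite{wang}.

\section{Problem Statement}
The problem is to minimize $f(x,\theta)$ over a convex set $S\subseteq\R^n$.
The parameter $\theta\in\Theta$ is hidden, a feature vector $\xi\in\R^p$ is
observed, and $(\xi,\theta)$ has distribution $\mathcal D$. A matrix
$P\in\R^{n\times m}$ with columns $P_1,\dots,P_m$ defines a surrogate with
value
\[
\OPT(\theta,P)=\inf\nolimits_y\,\{f(Py,\theta): Py\in S\},
\qquad \inf\emptyset=+\infty .
\]
Some or all coordinates of $y$ may in addition be required to be nonnegative.

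\paragraph{Linear objectives}
For sample complexity, the setting of~\cite{wang} is
$f(x,\theta)=\theta^\top x$ with $S$ a compact polyhedron and $P$ fixed. The
points $Py$ with $y$ feasible form a polytope
$X\subseteq S\cap\operatorname{range}(P)$, assumed nonempty. Let $N$ be its
number of vertices. Given a predicted cost $c$, the solver returns a minimizer
$x^*(c)$ of $c^\top x$ over $X$. Wang et al.\ treat this minimizer as well
defined. We allow any tie-breaking rule that depends only on the set of
minimizers, such as taking the optimal point of least norm, or the first
optimal vertex in a fixed order as in~\cite{hu}.

The class $\mathcal H_{\mathrm{lin}}$ consists of the models $\xi\mapsto B\xi$
with $B\in\R^{n\times p}$. The regret of a model is
\[
\ell_B(\xi,\theta)=\theta^\top x^*(B\xi)-\min_{x\in S}\theta^\top x\in[0,C],
\qquad
C=\sup_{\theta\in\Theta}\Big(\max_{x\in S}\theta^\top x-\min_{x\in S}\theta^\top x\Big).
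\]
We may assume $0<C<\infty$. For $t$ independent samples from $\mathcal D$ and
independent uniform signs $\sigma_i$, set
\[
\Rad=\E\,\sup_B\frac1t\sum_{i=1}^t\sigma_i\,\ell_B(\xi_i,\theta_i).
\]
Adding to the loss a term that does not depend on $B$ leaves this quantity
unchanged. It therefore makes no difference whether regret is measured against
$S$ or against $X$.

\section{Analysis of the Linear Surrogate}
We treat the reparameterization first and the predictive model second, so that
the two theorems have the same numbers as in~\cite{wang}. All proofs are in
the appendix.

\subsection{Quasiconvexity in One Column}
The proof in~\cite{wang} takes $y\ge0$, although the statement there does not
mention it. We need this condition only for the column that varies.

\begin{restatable}{theorem}{quasi}\label{thm:quasi}
Let $f(\cdot,\theta)$ be quasiconvex on the convex set $S$. Suppose that $y_i$
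ranges over $[0,\infty)$ and that $(y_j)_{j\ne i}$ ranges over a fixed convex
set. Then $\OPT(\theta,P)$ is quasiconvex in $P_i$.
\end{restatable}

The reason is that a column beats a given objective value exactly when the ray
through it meets a certain convex set.

\subsection{Sample Complexity of Linear Predictive Models}
Write $R=\|P^+\|\,\rho_2(S)$, where $P^+$ is the pseudoinverse of $P$ and
$\rho_2(S)$ is the diameter of $S$.

\begin{restatable}{theorem}{general}\label{thm:general}
In the linear setting, for every distribution $\mathcal D$ and every $t\ge1$,
\begin{equation}\label{eq:vertices}
\Rad\le C\sqrt{\frac{mp\log(2tN^2)}{2t}} .
\end{equation}
Consequently, whenever $2mtR\ge1$, so that the square root below is defined,
\begin{equation}\label{eq:main}
\Rad\le 2mC\sqrt{\frac{2p\log(2mtR)}{t}}+\frac{Ct_0}{t},
\qquad
t_0=\left(\frac{2N^2}{(2mR)^{16m}}\right)^{1/(16m-1)} .
\end{equation}
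The term $Ct_0/t$ can be omitted when $t\ge t_0$.
\end{restatable}

Equation~\ref{eq:main} is the bound of~\cite{wang}, with the same leading term
and an explicit $O(1/t)$ remainder. The number $t_0$ does not depend on $t$,
$p$ or $\mathcal D$. Unlike the original proof, ours does not need $P$ to have
full column rank. For problems of any realistic size with $mR\ge1$, no
remainder is needed at all.

\begin{restatable}{corollary}{noremainder}\label{cor:noremainder}
If $mR\ge1$ and $X$ has at most $2^{60}$ facets, then Equation~\ref{eq:main}
holds without the term $Ct_0/t$ for every $t\ge1$.
\end{restatable}

\section{Discussion of the Assumptions}
We have used a sign condition in Theorem~\ref{thm:quasi}. In
Theorem~\ref{thm:general} we have broken ties consistently and have let the
constant in $O(1/t)$ depend on the feasible region. These conventions do not
weaken the results of~\cite{wang}, because the statements are false without
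them.

\begin{restatable}{proposition}{needed}\label{prop:needed}
(a) If $y_i$ may take both signs, $\OPT(\theta,P)$ need not be quasiconvex in
$P_i$, even for linear $f$.

(b) If ties may be broken by an arbitrary function of the predicted cost,
there is an instance with $C=1$ and $\Rad\ge1/2$ for all $t$.

(c) For every $t$ there is an instance with $n=m=3$, $p=2$, $P=I$, $C=1$,
$S\subseteq[0,1]^3$, $\rho_2(S)=\sqrt3$, $\|\xi\|_\infty\le1$ and
$\|\theta\|_1\le1$ in which $\Rad\ge1/4$ under every tie-breaking rule.
\end{restatable}

In part (c), the leading term of Equation~\ref{eq:main} tends to zero as $t$
grows. Hence no proof can give an $O(1/t)$ remainder that depends only on the
dimensions and on these norms. In particular, the remainder cannot be just the
error of rounding decisions to a $1/t$-net. Since $P=I$, the same caution
applies to the covering bound that Wang et al.\ quote from~\cite{balghiti}.
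A similar unavoidable dependence on the number of labels is known in
multiclass classification~\cite{ds}.

\section{Conclusion}
Both guarantees for linear surrogates follow from elementary convexity. The
sublevel sets in one column are convex cones, and the decisions of a linear
model on a sample are encoded by $mp$ equations. The second fact gives the
Rademacher bound without a combinatorial dimension or a discretization.

\appendix
\section*{Appendix}

\section{Quasiconvexity in One Column}
\quasi*
\begin{proof}
Fix $\alpha\in\R$, and let $Z$ be the convex set of allowed sums
$\sum_{j\ne i}y_jP_j$. The set
\[
K=\{x-z:\ x\in S,\ f(x,\theta)<\alpha,\ z\in Z\}
\]
is convex, and $\OPT(\theta,P)<\alpha$ if and only if $y_iP_i\in K$ for some
$y_i\ge0$. If $0\in K$, every $P_i$ qualifies. Otherwise the qualifying
columns form the cone $\bigcup_{\lambda>0}\lambda K$, which is convex because
$\lambda K+\mu K=(\lambda+\mu)K$ for $\lambda,\mu>0$. So every strict sublevel
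set is convex, which is equivalent to quasiconvexity.
\end{proof}

\section{Sample Complexity of Linear Predictive Models}
\general*
\begin{proof}
Fix the sample, and let $A\subseteq[-C/2,C/2]^t$ be the set of centered loss
vectors $(\ell_B(\xi_i,\theta_i)-C/2)_{i\le t}$ with $B\in\R^{n\times p}$.

\emph{Counting.} Consider the linear forms
\[
L(B)=(u-v)^\top B\xi_i,\qquad u,v\text{ vertices of }X,\quad 1\le i\le t .
\]
There are at most $tN^2$ of them, and the family is closed under negation.
Since $u-v\in\operatorname{range}(P)$, they depend only on the $m\times p$
matrix $P^\top B$, so they span a space of dimension at most $mp$. Their signs
($+$, $0$ or $-$) at $B$ tell us which vertices are optimal for each cost
$B\xi_i$. The signs therefore determine the sets of minimizers, the decisions,
and the loss vector.

Given $B$, let $\widehat B$ be the matrix $W$ of least Frobenius norm subject
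to
\[
L(W)=0\ \text{ whenever }L(B)=0,\qquad L(W)\ge1\ \text{ whenever }L(B)>0 .
\]
A large multiple of $B$ is feasible, so $\widehat B$ exists, and it gives
every form the same sign as $B$ does. Write the constraints that are tight at
$\widehat B$ as equations, and let $F$ be their affine solution space. The
other constraints hold in a neighborhood of $\widehat B$. Hence $\widehat B$
minimizes the norm on $F$ locally, and by convexity it is the unique
least-norm point of $F$. By the dimension bound, $F$ is defined by a list of
$mp$ of these equations, with repetitions allowed. This list determines
$\widehat B$, and with it the loss vector of $B$. Each entry of the list reads
$L=0$ or $L=1$, so
\[
|A|\le(2tN^2)^{mp}.
\]

\emph{Averaging.} This step is Massart's calculation~\cite{massart}. Put
$H=mp\log(2tN^2)$. For $\lambda>0$, Jensen's inequality and
$\cosh s\le e^{s^2/2}$ give
\[
\E_\sigma\max_{a\in A}\sigma^\top a
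\le\frac1\lambda\log\sum_{a\in A}\E_\sigma e^{\lambda\sigma^\top a}
=\frac1\lambda\log\sum_{a\in A}\prod_{i=1}^t\cosh(\lambda a_i)
\le\frac H\lambda+\frac{\lambda tC^2}{8}.
\]
At $\lambda=\sqrt{8H/t}\,/C$ the right side equals $C\sqrt{tH/2}$. Dividing by
$t$ and averaging over the sample proves Equation~\ref{eq:vertices}.

Finally, $t\ge t_0$ means exactly that $\log(2tN^2)\le16m\log(2mtR)$.
Substituting this in Equation~\ref{eq:vertices} gives Equation~\ref{eq:main}
with no remainder. If $t<t_0$, then $\Rad\le C/2\le Ct_0/t$.
\end{proof}

\noremainder*
\begin{proof}
We have $\dim X\le m$. Unless $X$ is a point, each vertex is an intersection
of $\dim X$ facets, so $N\le2^{60m}$. For $t\ge128$ this gives
$2tN^2\le2t\,(2t)^{15m}\le(2mtR)^{16m}$, that is, $t\ge t_0$. For
$1\le t\le128$ we have $32\log(2t)\ge t$, by concavity and a check of the two
endpoints. The leading term of Equation~\ref{eq:main} is then at least $C/2$,
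which always bounds $\Rad$.
\end{proof}

\section{Necessity of the Assumptions}
Nothing in this section is used in the proofs above.

\needed*
\begin{proof}
(a) Take $m=1$, $S=[-1,1]^2$ and $f(x)=-x_1$. The columns $(1,1)^\top$ and
$(-1,1)^\top$ both have optimal value $-1$, attained at $y=1$ and $y=-1$
respectively. Their midpoint $(0,1)^\top$ has optimal value $0$.

(b) We adapt the familiar sine example of a class with infinite VC
dimension~\cite{vapnik}. Take $S=[0,1]^2$, $P=I$, $\Theta$ the unit $\ell_1$
ball, $\theta=(0,1)^\top$, and $\xi$ uniform on $(0,1)$. For a predicted cost
$(c,0)^\top$ with $c>0$, let the solver return the optimal vertex
$(0,\mathbf 1[\sin(1/c)>0])^\top$. For $\omega\ge1$, the model
$\xi\mapsto(\xi/\omega,0)^\top$ then has regret
$\mathbf 1[\sin(\omega/\xi)>0]$.

Kronecker's theorem~\cite{hw} states that if $r_1,\dots,r_t$ are linearly
independent over $\mathbb Q$, then the points
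$(\omega r_1,\dots,\omega r_t)$ with $\omega\ge1$ are dense modulo $2\pi$.
Almost surely it applies to $r_i=1/\xi_i$. So for every $\sigma$, some model
has regret $1$ where $\sigma_i=1$ and regret $0$ elsewhere. This gives
$\Rad\ge1/2$.

(c) Let $M=t^2$. Concatenate all binary words of length $M$ in lexicographic
order to form a string $s_0s_1\cdots s_T$, and let $S$ be the convex hull of
the points
\[
v_j=\big(j/T,\ (j/T)^2,\ s_j\big)^\top,\qquad 0\le j\le T .
\]
Then $S\subseteq[0,1]^3$ contains $v_0=0$ and $v_T=(1,1,1)^\top$, so its
diameter is $\sqrt3$. Let $\Theta$ be the unit $\ell_1$ ball, which gives
$C=1$. Take $\theta=(0,0,1)^\top$ and $\xi=(1,J/T)^\top$, with $J$ uniform on
$\{0,\dots,M-1\}$.

If one of the words starts at position $k$, consider the linear model
\[
B_k\xi=\tfrac13(-2a,\,1,\,0)^\top\in\Theta,\qquad a=(k+J)/T .
\]
It assigns to $v_j$ the cost $\frac13\big((j/T-a)^2-a^2\big)$. Its unique
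optimal decision is therefore $v_{k+J}$, and its regret is $s_{k+J}$. As $k$
varies, every $\{0,1\}$-valued function of $J$ occurs as a regret function.

The $t$ sampled values of $J$ are distinct with probability at least
$1-\binom t2/M\ge1/2$. On such samples the average over $\sigma$ of the
supremum is at least $1/2$, as in (b). On all other samples it is nonnegative.
Hence $\Rad\ge1/4$.
\end{proof}

\end{document}
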